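\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\C}{\mathbf{C}}
\newcommand{\Z}{\mathbf{Z}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\Id}{\mathrm{Id}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\newcommand{\ip}[2]{\langle #1 , #2\rangle}
\newcommand{\ketbra}[2]{| #1 \rangle\!\langle #2 |}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\ket}[1]{| #1 \rangle}

\title{Spectral gaps and correlation length in Gaussian MPS and PEPS: short proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
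\keywords{Random tensor networks, Parent Hamiltonians, Transfer operators, Decay of correlations.}

\begin{document}

\begin{abstract}
Lancien and P\'erez-Garc\'ia showed that, for suitable physical dimension $d$ and bond dimension $D$, translation-invariant MPS and PEPS with a Gaussian tensor typically have a gapped parent Hamiltonian, a gapped transfer operator and a short correlation length. We give short self-contained proofs of their two gap theorems, with better bounds. On the lattice of degree $z\in\{2,4\}$, and for $d$ above a large constant times $D^z$, one inequality between neighbouring projectors gives both a Hamiltonian gap $1-O(\sqrt{D^z/d})$ and a correlation length $O(1/\log(d/D^z))$. One application of Wick's formula gives the gap $1-O(1/\sqrt d)$ for the MPS transfer operator. The PEPS transfer operator is then reduced to that of an MPS of bond dimension $D^2$. For a column of $N$ sites its gap is at least $1-O(ND/\sqrt d)$, and at least $1-O(N/\sqrt d)$ if $D\leq 2^N$. Each bound fails with probability at most $e^{-D}$.
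\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivations} \hfill\par\smallskip

A translation-invariant matrix product state (MPS) or projected entangled pair state (PEPS) describes a quantum system of any size by a single tensor. To learn how such states usually behave, one can draw that tensor at random. Lancien and P\'erez-Garc\'ia \cite{LPG} did so with a Gaussian tensor, and found that correlations decay quickly when the physical dimension is large. Their conclusion rests on two theorems, one on the spectral gap of the parent Hamiltonian and one on that of the transfer operator.

The original proofs are long, above all for the PEPS transfer operator. This note shows that each theorem needs only one operator norm estimate on the one-site tensor. Everything that involves more than one site is then deterministic and brief.

\subsection{The model} \hfill\par\smallskip

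All Gaussian variables are complex, centred and circularly symmetric. A Gaussian matrix of variance $v$ has independent such entries of variance $v$. Norms are Euclidean or operator norms, and $\|\cdot\|_2$ is the Hilbert--Schmidt norm. We write
\[ \psi_n := \frac{1}{\sqrt n}\sum_{i=1}^n\ket{ii}, \qquad \psi:=\psi_D, \qquad P:=\ketbra{\psi}{\psi} . \]

Let $N\geq 2$. The lattice $\Lambda$ is the ring $\Z_N$ for MPS and the torus $\Z_N^2$ for PEPS. Its degree is $z=2$ or $z=4$, and $E$ is its edge set (edges are doubled when $N=2$). The one-site tensor is a Gaussian matrix $K:(\C^D)^{\otimes z}\to\C^d$ of variance $1/d$. We put a copy of $\psi$ on each edge and apply $K$ at each site, which gives the unnormalized state of \cite{LPG},
\[ \chi := K^{\otimes\Lambda}\,\psi^{\otimes E}\in(\C^d)^{\otimes\Lambda} . \]

For an edge $e$, the two-site states with arbitrary boundary condition form the space
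\[ V_e := (K\otimes K)\big(\psi_e\otimes(\C^D)^{\otimes(2z-2)}\big)\subset\C^d\otimes\C^d , \]
where $\psi_e$ is the copy of $\psi$ on $e$. Let $h_e$ be the orthogonal projector onto $V_e^\perp$, tensored with the identity on the other sites. The \emph{parent Hamiltonian} is $H:=\sum_{e\in E}h_e$. Its gap $\Delta(H)$ is its second smallest eigenvalue, counted with multiplicity.

Contracting the physical indices of one column with those of its conjugate gives the \emph{transfer operator}. For MPS and PEPS it is, respectively,
\begin{align}
T &= \frac1d\sum_{x=1}^d G_x\otimes\bar G_x , \label{eq:T}\\
T_N &= \frac{1}{(dD)^N}\sum_{a,b\in[D]^N}\ \sum_{x\in[d]^N}\ \bigotimes_{i=1}^N G_{a_{i-1}a_ix_i}\otimes\bar G_{b_{i-1}b_ix_i} , \label{eq:TN}
\end{align}
with $a_0=a_N$ and $b_0=b_N$. The $G_x$, and the $G_{aa'x}$, are rescaled slices of $K$. They are independent $D\times D$ Gaussian matrices of variance $1/D$. The gap of a transfer operator is $\Delta:=|\lambda_1|-|\lambda_2|$, the eigenvalues being listed by decreasing modulus with algebraic multiplicity (and $\lambda_2:=0$ if $D=1$).

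Finally, for Hermitian $A,A'$ supported on disjoint sets of sites, we set
\[ \gamma(A,A') := \big|\langle AA'\rangle-\langle A\rangle\langle A'\rangle\big|, \qquad\text{where } \langle X\rangle:=\ip{\chi}{X\chi}/\|\chi\|^2 . \]

\subsection{Main results and relation to earlier work} \hfill\par\smallskip

The first result is proved in Sections \ref{sec:H} and \ref{sec:decay1}.

\begin{theorem}\label{th:H}
Let $z=2$ (MPS) or $z=4$ (PEPS), and assume that $\theta:=180\sqrt{D^z/d}<1$. With probability at least $1-e^{-D^z}$, the following hold for all $N\geq2$.
\begin{enumerate}
\item[(i)] The vector $\chi$ is non-zero and spans $\ker H$, and $\Delta(H)\geq1-\theta$.
\item[(ii)] For all $R,R'\subset\Lambda$ at graph distance $r\geq1$ and all Hermitian $A,A'$ supported on $R,R'$,
\[ \gamma(A,A')\leq\frac{\theta^{\,r-1}}{\sqrt{1-\theta}}\,\|A\|\,\|A'\| . \]
\end{enumerate}
\end{theorem}

Theorem 1.3 of \cite{LPG} assumes $d\geq D^{10+\kappa}$ for MPS and $d\geq D^{26+\kappa}$ for PEPS, with $\kappa>0$. It gives $\Delta(H)\geq1-CD^{-\kappa/2}$ with probability at least $1-e^{-cD^z}$. Under these assumptions $\theta\leq180D^{-4-\kappa/2}$ and $\theta\leq180D^{-11-\kappa/2}$ respectively. So (i) contains that theorem with $C=180$ and $c=1$, there being nothing to prove when $\theta\geq1$. It also reaches the exponents $2$ and $4$ asked for in \cite[Section 6.3]{LPG}.

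The second result is proved in Section \ref{sec:T}. Its consequence for correlations is Theorem \ref{th:decay2}.

\begin{theorem}\label{th:T}
Let $d,D\geq1$, and set $\epsilon:=32/\sqrt d$ and $\rho_N:=(1+\epsilon)^N-1+D^2\epsilon^N$.
\begin{enumerate}
\item[(i)] With probability at least $1-e^{-D}$, we have $\|T-P\|\leq\epsilon$ and $\Delta(T)\geq1-64/\sqrt d$.
\item[(ii)] With probability at least $1-e^{-D^2}$, for all $N\geq2$ we have $\|T_N-P^{\otimes N}\|\leq\rho_N$ and $\Delta(T_N)\geq1-2\rho_N$. In particular,
\[ \Delta(T_N)\geq1-\frac{192ND}{\sqrt d}, \qquad\text{and}\qquad \Delta(T_N)\geq1-\frac{192N}{\sqrt d}\ \text{ if } D\leq2^N . \]
\end{enumerate}
\end{theorem}

Part (i) gives the MPS half of \cite[Theorem 1.4]{LPG}. The PEPS half assumes $d\simeq N^\alpha$ and $D\simeq N^\beta$, with $\alpha>8$ and $(\alpha+1)/3<\beta<(\alpha-2)/2$. It gives $\Delta(T_N)\geq1-CN^{1+\beta-\alpha/2}$ with probability at least $1-e^{-cN^{3\beta-\alpha}}$. This follows from (ii), because $ND/\sqrt d\simeq N^{1+\beta-\alpha/2}$ and $D^2\simeq N^{2\beta}\geq N^{3\beta-\alpha}$. In fact (ii) gives a gap at least $1-O(N^{1-\alpha/2})$ for every $\alpha>2$ and $\beta>0$, as $N\to\infty$.

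Let us compare methods, starting with the Hamiltonian. Bounding $H^2$ from below through angles between local ground spaces is the method of Fannes, Nachtergaele and Werner \cite{FNW}; see \cite{RMS} for a recent simplification for MPS. In \cite{LPG} these angles come from approximate two-site and three-site projectors, at a cost of several powers of $D$. That nearly isometric PEPS are gapped is due to Schuch, P\'erez-Garc\'ia and Cirac \cite{SPC}. See also \cite{HWM}, and \cite{BSCT} for a proof by squaring a Hamiltonian whose terms are not projectors. That Gaussian tensors are nearly isometric for $d\gg D^z$ is used in \cite{LPG,MZMAG}. A constant gap in this range can thus be assembled from known results, and we do not claim it as new. Here we bound the angles between the canonical projectors directly, with oblique projections. This device also appears, for other models, in \cite[Section 6.4]{Klein}.

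The resulting inequality also controls correlations. It replaces the detectability lemma bound of \cite{GH} and the Lieb--Robinson bound, both used in \cite{LPG}, and it needs no cluster expansion such as that of \cite{MZMAG}. The argument is modelled on the covariance estimates of Helffer and Sj\"ostrand \cite{HS} for classical spin systems; see also \cite{OR}.

Gaps of random MPS transfer operators were obtained for other ensembles in \cite{Has,Pis,GJN}. Lancien and Youssef \cite{LY} treat general entries with a better constant. They rely on strong matrix concentration theorems, need $d$ at least polylogarithmic in $D$, and state a polynomially small failure probability. Comparing moments through the positivity of Wick weights is an idea of Haagerup and Thorbj{\o}rnsen \cite{HT} and Pisier \cite{Pis}, also used in \cite{LPG}. We apply it to $T-P$ itself, at an order proportional to $D$, so that no decoupling or concentration step is needed.

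The largest saving is for $T_N$. Reading a PEPS tensor as a gate from two bonds to two bonds is familiar from sequentially generated states \cite{BPWVC,MT}. We observe that in the Gaussian model the doubled gate is exactly an MPS transfer operator of bond dimension $D^2$. We are not aware of an earlier use of this fact to bound $\Delta(T_N)$. It removes the induction on $N$ and the union bounds of \cite[Section 4.3]{LPG}.

\subsection{A few standard facts on Gaussian matrices} \hfill\par\smallskip

The unit sphere of $\C^n$ has a $1/4$-net $\mathcal N$ with at most $9^{2n}$ points. Every matrix $X$ with $n$ columns satisfies $\|X\|\leq\frac43\max_{v\in\mathcal N}\|Xv\|$, and $\|X\|\leq2\max_{v\in\mathcal N}|\ip{v}{Xv}|$ if $X$ is Hermitian \cite[Lemmas 5.2--5.4]{Ver}.

\begin{lemma}\label{lem:gauss}
\begin{enumerate}
\item[(i)] If $K$ is a $d\times n$ Gaussian matrix of variance $1/d$ and $d\geq25n$, then $\|K^*K-\Id\|\leq10\sqrt{n/d}$ with probability at least $1-e^{-n}$.
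\item[(ii)] If $G$ is an $n\times n$ Gaussian matrix of variance $1/n$, then $\E\|G\|^{8n}\leq4^{8n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For a unit vector $v$, the variable $d\|Kv\|^2$ is a sum of $d$ independent standard exponentials. Chernoff's bound gives $\P(|\|Kv\|^2-1|>t)\leq2e^{-dt^2/4}$ for $0<t\leq1$. Take $t=5\sqrt{n/d}$ and sum over $\mathcal N$, noting that $2\cdot81^ne^{-25n/4}\leq e^{-n}$.

(ii) Likewise $n\|Gv\|^2$ has the Gamma law of shape $n$. So $\E\|Gv\|^{8n}=\prod_{j=0}^{4n-1}(1+j/n)\leq3^{4n}$, by the arithmetic-geometric mean inequality. Hence $\E\|G\|^{8n}\leq(4/3)^{8n}\,9^{2n}\,3^{4n}=4^{8n}$.
\end{proof}

We also use Wick's formula. If $\xi_1,\zeta_1,\dots,\xi_m,\zeta_m$ are taken, with repetitions allowed, from a family of independent Gaussians, then
\begin{equation}\label{eq:wick}
\E\prod_{i=1}^m\xi_i\bar\zeta_i=\sum_{\pi\in\mathcal S_m}\prod_{i=1}^m\E\,\xi_i\bar\zeta_{\pi(i)} .
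\end{equation}
By inclusion--exclusion, subtracting its mean from each factor $\xi_i\bar\zeta_i$ restricts the sum to the permutations without fixed points.

\section{Typical gap of the parent Hamiltonian}\label{sec:H}

MPS and PEPS are treated together. In this section and the next we only assume that
\begin{equation}\label{eq:iso}
\|K^*K-\Id\|\leq\delta, \qquad\text{where } \theta=18\delta<1 .
\end{equation}
In the setting of Theorem \ref{th:H}, this holds with probability at least $1-e^{-D^z}$, by Lemma \ref{lem:gauss}(i) with $n=D^z$.

\subsection{Angles between the local projectors} \hfill\par\smallskip

\begin{lemma}\label{lem:angle}
Let $h,h'$ be orthogonal projectors. Let $q$ be an idempotent with $\ran q=\ran h'$ and $q(\ran h)\subset\ran h$. Then, for every vector $\varphi$,
\[ \re\ip{h\varphi}{h'\varphi}\geq-\|q-q^*\|\,\|h\varphi\|\,\|h'\varphi\| . \]
\end{lemma}

\begin{proof}
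Let $w$ be the orthogonal projection of $\varphi$ onto $W:=\ran h\cap\ran h'$. Then $h\varphi=w+u$ and $h'\varphi=w+v$, where $u\in\ran h$ and $v\in\ran h'$ are orthogonal to $W$. We have $qv=v$, and $\ip{qu}{v}=0$ because $qu\in W$. Therefore
\[ \ip{h\varphi}{h'\varphi}=\|w\|^2+\ip{u}{v}=\|w\|^2+\ip{u}{(q-q^*)v} . \]
We conclude with $\|u\|\leq\|h\varphi\|$ and $\|v\|\leq\|h'\varphi\|$.
\end{proof}

Define a matrix $J$ indexed by $E$ as follows: $J_{ef}=3\delta$ if $e\neq f$ share a site, and $J_{ef}=0$ otherwise. It is symmetric with at most $6$ non-zero entries per row, so $\|J\|\leq\theta$.

\begin{proposition}\label{prop:key}
Assume \eqref{eq:iso}. Then $\chi\neq0$ spans $\ker H$, and for all edges $e\neq f$ and all vectors $\varphi$,
\begin{equation}\label{eq:key}
\re\ip{h_e\varphi}{h_f\varphi}\geq-J_{ef}\,\|h_e\varphi\|\,\|h_f\varphi\| .
\end{equation}
\end{proposition}

\begin{proof}
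Write $K=SU$, where $U:=K(K^*K)^{-1/2}$ is an isometry and $S:=U(K^*K)^{1/2}U^*+\Id-UU^*$. The operator $S$ is Hermitian with spectrum in $[\sqrt{1-\delta},\sqrt{1+\delta}]$.

Define $p_e$ as $h_e$, but with $U$ in place of $K$. Split each site as $\ran U\oplus(\ran U)^\perp$, and identify $\ran U$ with $(\C^D)^{\otimes z}$. This splits the whole space into $2^{|\Lambda|}$ sectors. On each sector, $\Id-p_e$ acts as $P$ on the two bond spaces of $e$ if both ends of $e$ are in $\ran U$, and as $0$ otherwise. Distinct edges use distinct bond spaces. So the $p_e$ commute, and their common kernel is spanned by $U^{\otimes\Lambda}\psi^{\otimes E}$.

By definition $\ker h_e=S^{\otimes\Lambda}\ker p_e$, which proves the claim on $\ker H$. Taking orthogonal complements, we see that the commuting idempotents
\[ q_e:=(S^{\otimes\Lambda})^{-1}p_e\,S^{\otimes\Lambda} \]
satisfy $\ran q_e=\ran h_e$. The factors $S$ away from $e$ cancel, so $q_e=B^{-1}p_eB$ with $B=S\otimes S$ acting on the ends of $e$. Here $\|B-\Id\|\leq\delta$. The commutator $[p_e,B-\Id]$ is block off-diagonal with respect to $p_e$, so its norm is also at most $\delta$. Thus
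\[ \|q_e-q_e^*\|\leq2\|q_e-p_e\|=2\big\|B^{-1}[p_e,B-\Id]\big\|\leq\frac{2\delta}{1-\delta}\leq3\delta . \]
If $e,f$ share a site, apply Lemma \ref{lem:angle} with $q=q_f$, which preserves $\ran h_e$ because it commutes with $q_e$. If they do not, $h_eh_f$ is an orthogonal projector and the left-hand side of \eqref{eq:key} is non-negative.
\end{proof}

\subsection{Conclusion} \hfill\par\smallskip

\begin{proof}[Proof of Theorem \ref{th:H}(i)]
Given $\varphi$, let $a$ be the vector with coordinates $a_e:=\|h_e\varphi\|$. By \eqref{eq:key},
\begin{equation}\label{eq:square}
\|H\varphi\|^2=\sum_{e,f}\re\ip{h_e\varphi}{h_f\varphi}\geq\|a\|^2-\ip{a}{Ja}\geq(1-\theta)\|a\|^2 .
\end{equation}
Since $\|a\|^2=\ip{\varphi}{H\varphi}$, every non-zero eigenvalue of $H$ is at least $1-\theta$. The kernel was identified in Proposition \ref{prop:key}.
\end{proof}

\section{Consequence: Correlation length for nearly isometric tensors}\label{sec:decay1}

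We solve an equation $H\varphi=b$ whose source $b$ is created in $R'$. Inequality \eqref{eq:key} then forces the local energies of $\varphi$ to decrease geometrically on the way to $R$.

\begin{proof}[Proof of Theorem \ref{th:H}(ii)]
Normalize $\chi$ and set $b:=(A'-\langle A'\rangle)\chi$. Then $b\perp\chi$, $\|b\|\leq\|A'\|$ and $\gamma(A,A')=|\ip{A\chi}{b}|$. This settles the case $r=1$, so let $r\geq2$.

Since $b\perp\ker H$, there is a vector $\varphi$ with $H\varphi=b$. Set $a_e:=\|h_e\varphi\|$. By \eqref{eq:square},
\[ \|a\|\leq\|A'\|/\sqrt{1-\theta} . \]
Let $F$ be a set of edges with no end in $R'$, and let $H_F:=\sum_{e\in F}h_e$. Then $H_F$ commutes with $A'$ and kills $\chi$, so $H_Fb=0$. Hence, by \eqref{eq:key},
\[ 0=\re\ip{H_F\varphi}{H\varphi}\geq\|H_F\varphi\|^2-\sum_{e\in F,\,f\notin F}J_{ef}a_ea_f , \]
and therefore
\begin{equation}\label{eq:local}
\|H_F\varphi\|^2\leq\sum_{e\in F}a_e(Ja)_e .
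\end{equation}
The choice $F=\{e\}$ shows that $a_e\leq(Ja)_e$ for every edge $e$ with no end in $R'$.

Let $E_j$ be the set of edges with an end at distance at most $j$ from $R$, and let $\alpha_j$ be the norm of the restriction of $a$ to $E_j$. An edge sharing a site with an edge of $E_j$ lies in $E_{j+1}$. So the restriction of $Ja$ to $E_j$ has norm at most $\theta\alpha_{j+1}$. For $0\leq j\leq r-2$, no edge of $E_j$ has an end in $R'$, and we get $\alpha_j\leq\theta\alpha_{j+1}$. Now \eqref{eq:local} with $F=E_0$ gives
\[ \|H_{E_0}\varphi\|\leq(\alpha_0\cdot\theta\alpha_1)^{1/2}\leq\theta\alpha_1\leq\theta^{\,r-1}\alpha_{r-1}\leq\theta^{\,r-1}\|a\| . \]
Finally, $h_eA\chi=0$ for $e\notin E_0$, so
\[ \gamma(A,A')=|\ip{A\chi}{H\varphi}|=|\ip{A\chi}{H_{E_0}\varphi}|\leq\frac{\theta^{\,r-1}}{\sqrt{1-\theta}}\,\|A\|\,\|A'\| . \qedhere \]
\end{proof}

For $r\geq2$ and $\theta\leq1/4$, the bound is at most $\theta^{r/3}\|A\|\|A'\|$. Section 3 of \cite{LPG} assumes $d\geq D^{2\tau}$ with $\tau>5$ for MPS, and $d\geq D^{4\tau}$ with $\tau>13/2$ for PEPS. For $D\geq6$ this gives $\theta\leq D^{5-\tau}/4$ and $\theta\leq D^{13-2\tau}/4$ respectively. So for $D\geq6$ and $r\geq2$ we recover \cite[Theorems 3.1, 3.2, 3.5 and 3.8]{LPG}, without the factor $\min(|R|,|R'|)$ in the last two.

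Those statements also allow $r=1$, but that case has to be excluded. Indeed, fix $N$ and an even $D$, and let $d\to\infty$. Up to local isometries, $\chi$ approaches $\psi^{\otimes E}$, in which neighbouring sites carry observables of norm $1$ with $\gamma=1$.

\section{Typical gap of the transfer operator}\label{sec:T}

\subsection{A perturbation lemma} \hfill\par\smallskip

We will show that the transfer operators are close in norm to a rank-one orthogonal projector. Although they need not be normal, this determines their spectrum well enough. The second part of the following standard lemma is only needed in Section \ref{sec:decay2}.

\begin{lemma}\label{lem:pert}
Let $X$ be a square matrix and $P'$ a rank-one orthogonal projector, with $\|X-P'\|\leq\rho$. Then $\Delta(X)\geq1-2\rho$. If moreover $0<\rho\leq1/4$, there are $\lambda\in\C$ with $|\lambda-1|\leq\rho$ and a rank-one idempotent $\Pi$ such that
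\[ \|(X/\lambda)^j-\Pi\|\leq2(3\rho)^j \qquad\text{for all } j\geq0 . \]
\end{lemma}

\begin{proof}
We may assume $\rho<1/2$. Let $X_t:=P'+t(X-P')$ for $0\leq t\leq1$. If $\dist(\zeta,\{0,1\})>\rho$, the Neumann series shows that $\zeta-X_t$ is invertible, with
\[ \|(\zeta-X_t)^{-1}\|\leq\big(\dist(\zeta,\{0,1\})-\rho\big)^{-1} . \]
So the eigenvalues of $X_t$ stay in the two disjoint closed discs of radius $\rho$ around $0$ and $1$. By continuity in $t$, exactly one eigenvalue $\lambda$ of $X$ lies in the second disc. This gives the gap.

Let $\Pi$ be the spectral projector of $\lambda$. For $0<\rho\leq1/4$,
\[ X^j-\lambda^j\Pi=\frac{1}{2\pi i}\oint_{|\zeta|=2\rho}\zeta^j(\zeta-X)^{-1}\,d\zeta \]
has norm at most $2(2\rho)^j$. Divide by $|\lambda|^j\geq(3/4)^j$.
\end{proof}

\subsection{The MPS case} \hfill\par\smallskip

\begin{proposition}\label{prop:wick}
Let $G_1,\dots,G_d$ be independent $n\times n$ Gaussian matrices of variance $1/n$. With probability at least $1-e^{-n}$,
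\[ \Big\|\frac1d\sum_{x=1}^dG_x\otimes\bar G_x-\ketbra{\psi_n}{\psi_n}\Big\|\leq\frac{32}{\sqrt d} . \]
\end{proposition}

\begin{proof}
Since $\E\,G_x\otimes\bar G_x=\ketbra{\psi_n}{\psi_n}$, the matrix to be bounded is $Z=\frac1d\sum_xY_x$, where $Y_x:=G_x\otimes\bar G_x-\E\,G_x\otimes\bar G_x$. For an integer $s\geq1$,
\[ \E\Tr(ZZ^*)^s=d^{-2s}\sum_{x_1,\dots,x_{2s}=1}^d\E\Tr\big(Y_{x_1}Y_{x_2}^*\cdots Y_{x_{2s-1}}Y_{x_{2s}}^*\big) . \]
Expand the trace in matrix entries. Each entry of $Y_x$ or $Y_x^*$ has the form $\xi\bar\zeta-\E\,\xi\bar\zeta$, where $\xi,\zeta$ are entries of $G_x$. So Wick's formula gives a sum over the permutations $\pi\in\mathcal S_{2s}$ without fixed points.

The $i$-th covariance in the term of $\pi$ is $\mathbf 1_{x_i=x_{\pi(i)}}$ times a number in $\{0,1/n\}$ that depends only on the matrix indices. Summing over the matrix indices thus gives a weight $w(\pi)\geq0$, defined in this way for every $\pi\in\mathcal S_{2s}$. Summing over the $x_i$ gives $d^{\,c(\pi)}$, where $c(\pi)$ is the number of cycles. Without fixed points $c(\pi)\leq s$, so
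\[ \E\Tr(ZZ^*)^s\leq d^{-s}\sum_{\pi\in\mathcal S_{2s}}w(\pi)=d^{-s}\,\E\Tr\big((G_1\otimes\bar G_1)(G_1\otimes\bar G_1)^*\big)^s\leq d^{-s}n^2\,\E\|G_1\|^{4s} . \]
The equality is \eqref{eq:wick} again, for a single matrix and without centring.

Take $s=2n$. Lemma \ref{lem:gauss}(ii) gives $\E\|Z\|^{4n}\leq n^2(16/\sqrt d)^{4n}$. By Markov's inequality, $\P(\|Z\|>32/\sqrt d)\leq n^216^{-n}\leq e^{-n}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:T}(i)]
Apply Proposition \ref{prop:wick} with $n=D$ to \eqref{eq:T}, and then Lemma \ref{lem:pert}.
\end{proof}

\subsection{The PEPS case} \hfill\par\smallskip

Let $\mathcal W:=\C^D\otimes\C^D$, and take $N+1$ copies of $\mathcal W$ labelled $0,\dots,N$. For an operator $M$ on $\mathcal W\otimes\mathcal W$, let $M_{0i}$ denote $M$ acting on the copies $0$ and $i$. Let $\Tr_0$ be the partial trace over the copy $0$.

\begin{lemma}\label{lem:column}
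If $\|M-P\otimes P\|\leq\epsilon$, then
\[ \big\|\Tr_0(M_{01}M_{02}\cdots M_{0N})-P^{\otimes N}\big\|\leq(1+\epsilon)^N-1+D^2\epsilon^N . \]
\end{lemma}

\begin{proof}
Write $M=P\otimes P+Z$ and expand the product. There is one term for each set $I\subset[N]$ of positions where $Z$ is chosen. The term $I=\emptyset$ is $P^{\otimes N}$. The term $I=[N]$ has norm at most $D^2\epsilon^N$, because $\Tr_0$ is a sum of $D^2$ compressions.

For any other $I$, pick $j\notin I$. Let $L$ and $L'$ be the products of the factors before and after position $j$. They share only the copy $0$, so the partial trace is cyclic for them, and the term equals
\[ \Tr_0(L\,P_0\,L')\otimes P_j=\big(\bra{\psi}_0\,L'L\,\ket{\psi}_0\big)\otimes P_j . \]
Its norm is at most $\|L\|\|L'\|\leq\epsilon^{|I|}$. Summing over $I$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:T}(ii)]
For each $x\in[d]$, gather the matrices $G_{aa'x}$ into the block matrix
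\[ \hat G_x:=\frac{1}{\sqrt D}\sum_{a,a'=1}^D\ketbra{a}{a'}\otimes G_{aa'x} . \]
The $\hat G_x$ are independent $D^2\times D^2$ Gaussian matrices of variance $1/D^2$. Exchanging the two middle factors of $(\C^D)^{\otimes4}$ turns $\psi_{D^2}$ into $\psi\otimes\psi$, and turns $\frac1d\sum_x\hat G_x\otimes\overline{\hat G_x}$ into
\[ M:=\frac{1}{dD}\sum_{a,b,a',b'=1}^D\ketbra{ab}{a'b'}\otimes\sum_{x=1}^dG_{aa'x}\otimes\bar G_{bb'x} . \]
By Proposition \ref{prop:wick} with $n=D^2$, we have $\|M-P\otimes P\|\leq\epsilon$ with probability at least $1-e^{-D^2}$. Equation \eqref{eq:TN} says exactly that
\[ T_N=\Tr_0(M_{01}M_{02}\cdots M_{0N}) . \]
So Lemmas \ref{lem:column} and \ref{lem:pert} give $\|T_N-P^{\otimes N}\|\leq\rho_N$ and $\Delta(T_N)\geq1-2\rho_N$.

The two remaining bounds read $\Delta(T_N)\geq1-6ND\epsilon$ and $\Delta(T_N)\geq1-6N\epsilon$. In each we may assume that the right-hand side is positive, so that $(1+\epsilon)^N-1\leq2N\epsilon$ and $\epsilon<1/12$. For the first, $D\epsilon<1$ and $D^2\epsilon^N\leq(D\epsilon)^2\leq ND\epsilon$. For the second, $D\leq2^N$ gives $D^2\epsilon^N\leq4^N12^{1-N}\epsilon\leq N\epsilon$.
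\end{proof}

\section{Consequence: Correlation length without injectivity}\label{sec:decay2}

We now take any number $L$ of columns around a ring. A column is one site for MPS and a ring of $N$ sites for PEPS. In both cases there are matrices $Q_x$, indexed by a basis of the physical space of one column, such that the state and the transfer operator ($T$ or $T_N$, up to the order of tensor factors) are
\[ \chi=\sum_{x_1,\dots,x_L}\Tr(Q_{x_1}\cdots Q_{x_L})\ket{x_1\cdots x_L}, \qquad \mathcal T=\sum_xQ_x\otimes\bar Q_x . \]
For an observable $A$ on one column, set $\mathcal T_A:=\sum_{x,y}\bra{y}A\ket{x}\,Q_x\otimes\bar Q_y$. Suppose that $A$ and $A'$ are separated by $k$ columns on one side and $l$ on the other, so that $L=k+l+2$. Then
\begin{equation}\label{eq:traces}
\ip{\chi}{AA'\chi}=\Tr(\mathcal T_A\mathcal T^k\mathcal T_{A'}\mathcal T^l), \qquad \ip{\chi}{A\chi}=\Tr(\mathcal T_A\mathcal T^{L-1}), \qquad \|\chi\|^2=\Tr\mathcal T^L .
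\end{equation}

The next lemma is a case of Haagerup's Cauchy--Schwarz inequality \cite{Haa}.

\begin{lemma}\label{lem:TA}
For Hermitian $A$, we have $\|\mathcal T_A\|\leq\|A\|\,\|\mathcal T\|$.
\end{lemma}

\begin{proof}
A unitary change of the physical basis does not affect $\mathcal T$, so we may take $A$ diagonal. Identify $Q\otimes\bar Q$ with the map $X\mapsto QXQ^*$ on Hilbert--Schmidt space. For matrices $X,Y$, their singular value decompositions and the Cauchy--Schwarz inequality give
\[ |\Tr(Y^*QXQ^*)|^2\leq\Tr(|Y^*|\,Q\,|X^*|\,Q^*)\,\Tr(|Y|\,Q\,|X|\,Q^*) . \]
By the Cauchy--Schwarz inequality in $x$,
\[ |\ip{Y}{\mathcal T_AX}|\leq\|A\|\,\ip{|Y^*|}{\mathcal T|X^*|}^{1/2}\ip{|Y|}{\mathcal T|X|}^{1/2}\leq\|A\|\,\|\mathcal T\|\,\|X\|_2\|Y\|_2 . \qedhere \]
\end{proof}

\begin{theorem}\label{th:decay2}
With the notation of Theorem \ref{th:T}, set $(\rho,m):=(\epsilon,D^2)$ for MPS and $(\rho,m):=(\rho_N,D^{2N})$ for PEPS. Assume that $\rho\leq1/6$. With probability at least $1-e^{-D}$ for MPS and $1-e^{-D^2}$ for PEPS, the following holds. For all $0\leq k\leq l$ with $m(3\rho)^l\leq1$, and all Hermitian one-column observables $A,A'$ placed as above,
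\[ \gamma(A,A')\leq C(3\rho)^k\|A\|\,\|A'\| , \]
where $C$ is a universal constant.
\end{theorem}

\begin{proof}
Let $\sigma:=3\rho\leq1/2$ and $\|A\|=\|A'\|=1$. On the event of Theorem \ref{th:T}, Lemma \ref{lem:pert} gives $(\mathcal T/\lambda)^j=\Pi+\Theta_j$ with $\|\Theta_j\|\leq2\sigma^j$. The case $j=0$ shows that the rank-one matrix $\Pi$ has norm, hence trace norm, at most $3$. By Lemma \ref{lem:TA}, $\mathcal T_A/\lambda$ and $\mathcal T_{A'}/\lambda$ have norm at most $2$. So $\mu:=\Tr(\mathcal T_A\Pi)/\lambda$ and $\mu':=\Tr(\mathcal T_{A'}\Pi)/\lambda$ are $O(1)$.

All these matrices have size $m$. Substituting in \eqref{eq:traces}, and using that $\Pi$ has rank one, we get
\begin{align*}
\lambda^{-L}\ip{\chi}{AA'\chi}&=\mu\mu'+O(\sigma^k+\sigma^l+m\sigma^{k+l}), \\
\lambda^{-L}\ip{\chi}{A\chi}&=\mu+O(m\sigma^{k+l}), \\
\lambda^{-L}\ip{\chi}{A'\chi}&=\mu'+O(m\sigma^{k+l}) .
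\end{align*}
By assumption each error is $O(\sigma^k)$. Also $\big|\lambda^{-L}\|\chi\|^2-1\big|\leq2m\sigma^L\leq\sigma^k/2$. Hence $\chi\neq0$, and both $\langle AA'\rangle$ and $\langle A\rangle\langle A'\rangle$ equal $\mu\mu'+O(\sigma^k)$.
\end{proof}

For MPS with $d\geq96^4$, this gives the decay $(96/\sqrt d)^k$ as soon as $l\geq8\log D/\log d$. For PEPS with $N\geq3$ and $\sqrt d\geq576ND$, we have $D\rho_N\leq2ND\epsilon+(D\epsilon)^3\leq3ND\epsilon\leq1/6$. This gives the decay $(288N/\sqrt d)^k$ as soon as $l\geq2N$. For smaller $d$, bounds of the form $(C/\sqrt d)^k$ and $(CND/\sqrt d)^k$ are trivial. We thus recover \cite[Theorems 5.7 and 5.9]{LPG} for $k\leq l$ (and $N\geq3$ for PEPS). The condition $k\leq l$ says that distance is measured the short way round the ring. It is not repeated in those two statements, but it is assumed in \cite[Corollary 5.2]{LPG}, from which they are derived.

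\section{Final comments}

Two limitations remain. Theorem \ref{th:H} says nothing when $d/D^z$ is a small constant, although the tensor is almost surely injective as soon as $d\geq D^z$. Theorem \ref{th:T}(ii) no longer needs $D$ to grow with $N$, but it still needs $d$ to be at least of order $N^2$. So the question in \cite[Section 6.3]{LPG} of a PEPS transfer operator gap with $d$ independent of $N$ is not settled here.

\end{document}
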